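# Truncated SVD Under Arbitrary Rank-One Updates in Almost Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel learners obtain their feature mappings from the truncated singular value decomposition of a matrix that changes by low-rank updates. Truncating after every update takes linear time, but the error can grow in proportion to the number of updates. Recomputing the decomposition takes quadratic time, and small linear sketches do not control the relative spectral error. We propose TRAILS, which maintains a rank-$k$ approximation of an $n\times n$ matrix under polynomially many arbitrary rank-one updates without accumulating error. For every fixed $\gamma>0$, its error is at all times within a constant factor of the optimum in every unitarily invariant norm, including the spectral norm. The amortized time is $O(n^{\gamma}k^3)$ per nonzero of the update vectors, and at most $O(n^{\gamma}(nk+k^3))$ per dense update. In every fixed Schatten norm, the factor improves to $1+\epsilon$ and the overhead to $n^{o(1)}$. These guarantees hold up to an inverse-polynomial additive error, against an adaptive adversary, and without any assumption on the spectrum. As an application, we maintain a near-optimal kernel feature mapping under arbitrary replacements of support vectors, in time almost linear in the budget.

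## 1 Introduction

Many online kernel learning methods replace the kernel by a short explicit feature mapping and run a linear learner on the features [Lu et al., 2016; Calandriello et al., 2017]. The mapping comes from the singular value decomposition (SVD) of a kernel matrix or of its sketch. Each change of the stored examples modifies this matrix by a low-rank term, so the decomposition has to be maintained. The same task arises for a rating matrix or a graph whose entries change.

Wen et al. [2024] identified this step as a bottleneck of second-order online kernel learning. Their method FORKS uses a truncated incremental SVD (TISVD), which applies the update of Brand [2006] and truncates to rank $k$ at a stated cost of $O(nk+k^3)$. The aim is to match a full decomposition in linear time even when the matrix has high rank. However, what TISVD discards is never recovered. The analysis of FORKS pays one truncation error per update, and it permits only a constant number of updates over the whole stream.

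This leaves a basic question: *can a near-optimal truncated SVD be maintained under arbitrary low-rank updates, in time close to that of reading the updates?*

There are three obstacles. First, the spectral norm cannot be estimated within a constant factor from a linear sketch of size $o(n^2)$ [Li and Woodruff, 2016]. Second, updates can cancel each other, so the optimal error may collapse at any moment and expose everything discarded earlier. Third, a learner selects examples using its own predictions, which makes future updates depend on past outputs. Table 1 shows which cases earlier methods cover.

| Method | Updates | Time per update | Guarantee |
|---|---|---|---|
| Recomputation | arbitrary | $\tilde O(n^2)$ | $1+\epsilon$ |
| TISVD [Wen et al., 2024] | arbitrary | $O(n)$ | error grows with the number of updates |
| Frequent Directions [Ghashami et al., 2016] | row insertions | $O(n)$ | $1+\epsilon$, Frobenius |
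| Linear sketches [Clarkson and Woodruff, 2009] | non-adaptive | $\tilde O(\mathrm{nnz})$ | $1+\epsilon$, Frobenius |
| Dynamic inverse [van den Brand et al., 2019] | single entries | $O(n^{1.407})$ | $1+\epsilon$, top eigenvalue |
| Dynamic power method [Adil and Saranurak, 2024] | decreasing, positive semidefinite, non-adaptive | $\tilde O(\mathrm{nnz})$ | $1+\epsilon$, top eigenpair |
| **TRAILS** | arbitrary, adaptive | $\mathrm{nnz}\cdot n^{\gamma}$ | $O(1)$, all unitarily invariant norms |
| **TRAILS** | arbitrary, adaptive | $\mathrm{nnz}\cdot n^{o(1)}$ | $1+\epsilon$, Schatten-$p$ |

*Table 1: Comparison for fixed $k,\epsilon,\gamma,p$. Here nnz counts the nonzeros of the update vectors.*

We answer the question affirmatively and make three contributions.

- We propose TRAILS, which maintains a constant-factor rank-$k$ approximation in all unitarily invariant norms simultaneously. On dense updates its cost is that of TISVD times $n^{\gamma}$, and on sparse updates it is far smaller. To our knowledge, no earlier published algorithm achieves a constant spectral approximation in $n^{2-\Omega(1)}$ time per rank-one update, even for $k=1$ and non-adaptive inputs.
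- We obtain the factor $1+\epsilon$ in every fixed Schatten norm, and constant-factor estimates of the leading singular values. Adil and Saranurak [2024] asked whether the top eigenvalue can be approximated multiplicatively in polylogarithmic time per nonzero, and they solved the decreasing case. For positive semidefinite matrices, we handle updates of both signs with a constant factor and $n^{\gamma}$ time per nonzero.
- We maintain an explicit kernel feature mapping while support vectors are replaced by any rule. Its error does not depend on the number of replacements.

## 2 Notations and Preliminaries

The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, extended by zeros. We write $[A]_k$ for a rank-$k$ truncated SVD, $\mathrm{Top}_k(A)$ for the column space of $[A]_k$, and $\tau_k(A)=\|A-[A]_k\|_F$. The spectral, Frobenius and Schatten-$p$ norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$. The symbol $\|\cdot\|_{\rm ui}$ denotes any unitarily invariant norm with $\|e_1e_1^\top\|_{\rm ui}=1$. All projections are orthogonal. We often use Weyl's inequality,
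$$\sigma_{i+j+1}(A+A')\le\sigma_{i+1}(A)+\sigma_{j+1}(A').$$

Running times count exact arithmetic operations and Gaussian draws. The SVD of a $w\times w$ matrix is charged $O(w^3)$.

### 2.1 Incremental Matrix Decomposition

Starting from $M_0=0\in\mathbb R^{n\times n}$, the algorithm receives nonzero vectors $a_t,b_t$ as lists of their nonzero entries. They define
$$M_t=M_{t-1}+a_tb_t^\top,\qquad t=1,\dots,T.$$
The input size is $z=\sum_t(\mathrm{nnz}(a_t)+\mathrm{nnz}(b_t))$, so $T\le z\le 2nT$. We scale the input so that $\|M_t\|_2\le1$ for all $t$.

This setting includes changes to entries, rows and columns. Rectangular matrices are padded with zeros, and an initial matrix is inserted row by row. The adversary is *adaptive*: it may choose $a_t,b_t$ after seeing all previous outputs.

Repeated truncation has no relative guarantee here, as is already known for row insertions [Ghashami et al., 2014]. Suppose that rank $r<n$ is retained. Insert $e_1e_1^\top,\dots,e_re_r^\top$, followed by $j$ copies of $\frac12e_{r+1}e_{r+1}^\top$. Every copy is discarded, so the error is $j/2$. The optimal rank-one spectral error is at most $1$.

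### 2.2 Matrix Sketching

Fix a working rank $r\le n$. A *Gaussian sketch* is a matrix $G\in\mathbb R^{n\times s}$ with independent $\mathcal N(0,1/s)$ entries. We say that $G$ *preserves* $A\in\mathbb R^{n\times n}$ if every projection $P$ of rank at most $2r$, including $P=0$, satisfies
$$0.8\,\|(I-P)A\|_F^2\le\|(I-P)AG\|_F^2\le1.2\,\|(I-P)A\|_F^2. \tag{1}$$

**Fact 1** ([Cohen et al., 2015]; Corollary 7 of [Musco and Musco, 2020]). *There is a universal constant $C$ such that, for $s\ge C(r+\log(1/\delta'))$, a Gaussian sketch preserves any fixed $A$ with probability at least $1-\delta'$.*

## 3 TRAILS: The Proposed Algorithm

This section presents **TRAILS** (**T**ree of **R**eference **A**verages for **I**ncremental **L**ow-rank **S**ketching).

### 3.1 Algorithm Overview

Multiplying a vector by $M_t$ requires the whole history, while multiplying by $M_t-M_{t'}$ requires only the updates after $t'$. Suppose that $M_{t'}-L$ has small norm for a recent time $t'$ and a known low-rank matrix $L$. Then we can use the cheap matrix $M_t-M_{t'}+L$ in place of $M_t$. The difficulty is to find such times $t'$, because checking every candidate is too expensive.

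TRAILS screens candidates with a thin random matrix, called a *witness*. If $M_t$ fails the test, the witness proves that $M_t$ is far from low rank. If $M_t$ passes, it may still be far from low rank, since a few large directions can escape the witness. The main observation is that this is harmless. With suitably chosen witnesses, the *average* of a small number of passing matrices is close to low rank, even if none of them is. This average can play the role of $M_{t'}$.

### 3.2 Tree of References

The inputs are the working rank $r$, an integer depth $c\ge1$, an additive accuracy $\xi\in(0,1)$ and a failure probability $\delta\in(0,1)$. Set
$$\ell=\lceil\log_2(3^c/\xi)\rceil,\qquad d=\lceil(T+1)^{1/c}\rceil,\qquad q=\lceil\log_2(2n)\rceil.$$
Let $m$ be the least positive integer with
$$m\ge125\cdot9^c\ln(24nm), \tag{2}$$
so that $m=O(9^c(c+\log n))$. Choose the sketch size $s$ by Fact 1 with $\delta'=\delta/(\ell cmT(T+2))$.

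The times $r,2r,3r,\dots$ up to $T$ are the *update rounds*. Consider the complete $d$-ary tree of depth $c$ whose leaves, in order, are $0,r,\dots,(d^c-1)r$. We identify each node with its set of leaves. There is a separate copy of this tree for every *scale* $\theta\in\{2^{-1},\dots,2^{-\ell}\}$, and nodes are created when first visited.

A node $v$ is *complete* once it holds a *reference*
$$R_v=\bar M_v-L_v. \tag{3}$$
Here $\bar M_v$ is an average of past matrices $M_t$ with $t\in v$, and $L_v$ has low rank. The root is complete from the start, with $\bar M_v=M_0=0$ and $L_v=0$. We will show that every reference at depth $h$ satisfies
$$\|R_v\|_2\le(3^h-1)\theta. \tag{4}$$
At a leaf $v=\{t\}$ we have $\bar M_v=M_t$, so (4) says that $L_v$ approximates $M_t$.

### 3.3 Witness Sketching for Reference Construction

Let $v$ be an incomplete node at depth $h$ whose parent $\pi$ is complete. For $t\in v$, define
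$$N_t=M_t-R_\pi=(M_t-\bar M_\pi)+L_\pi,\qquad u=3^{h-1}\theta,\qquad\Theta=10\cdot3^c\theta.$$
The matrix $N_t$ involves only $L_\pi$ and the updates made during $\pi$.

The node holds a positive semidefinite matrix $Q_v$, initially zero, and a witness
$$W_v=H(Q_v)\,G,\qquad\text{where}\quad H(Q)=\sum_{i=1}^{10m}\frac{(Q/2)^i}{i!} \tag{5}$$
and $G$ is a Gaussian sketch. Time $t$ *passes* the test if
$$\tau_{2r}(N_tW_v)\le u\,\|W_v\|_F. \tag{6}$$

When $t$ passes, we draw a fresh sketch $G'$ and let $P$ be the projection onto
$$\mathrm{Top}_{2r}(N_tW_v)+\mathrm{Top}_{2r}\big((N_tN_t^\top)^qG'\big). \tag{7}$$
We record the *sample* $(t,P)$ and update
$$Q_v\leftarrow Q_v+\Theta^{-2}N_t^\top(I-P)N_t. \tag{8}$$
The witness is then discarded and redrawn from (5) with a fresh $G$. The new witness concentrates on directions in which earlier samples were large, which keeps later samples from reinforcing those directions. One time $t$ may supply several samples.

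After $m$ samples $(t_j,P_j)$, the node becomes complete with
$$\bar M_v=\frac1m\sum_{j=1}^mM_{t_j},\qquad L_v=\frac1m\sum_{j=1}^mP_jN_{t_j}. \tag{9}$$
Thus $L_v$ has rank at most $4rm$ at every depth. Since $M_{t_j}=R_\pi+N_{t_j}$, we also have
$$R_v=R_\pi+\frac1m\sum_{j=1}^m(I-P_j)N_{t_j}. \tag{10}$$
Form (3) makes the reference cheap to use, and form (10) will bound its norm.

### 3.4 The Complete Method

In an update round, TRAILS tries the scales in decreasing order until one rejects. Between update rounds, it appends the new updates to its output without truncation.

```
Algorithm 1: QUERY(θ, t)
1: for h = 1, ..., c do
2:    v ← the node at depth h containing t, in the tree of scale θ
3:    while v is incomplete do
4:       if t fails test (6) then return REJECT
5:       record a sample by (7) and update Q_v by (8)
6:       if v has m samples then complete v by (9)
7:       else redraw W_v by (5)
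8: if σ_{2r+1}(L_v) > 3^c·θ then return REJECT     # v is the leaf {t}
9: return L_v
```

```
Algorithm 2: TRAILS
1: (L, η) ← (0, ξ)
2: for t = 1, ..., T do
3:    receive a_t, b_t and set L ← L + a_t b_tᵀ
4:    if r divides t then
5:       (L, η) ← (0, 3^c)
6:       for θ = 1/2, 1/4, ..., 2^(−ℓ) do
7:          if QUERY(θ, t) rejects then exit this loop
8:          (L, η) ← (the returned matrix, 3^c·θ)
9:    output L_t = L and η_t = η
```

### 3.5 Complexity Analysis of TRAILS

No $n\times n$ matrix is ever formed. From now on, $\Gamma$ stands for a factor of the form $2^{O(c)}\log^{O(1)}(2nT/(\delta\xi))$ with absolute implied constants.

**Proposition 1** (Complexity). *The total running time of TRAILS is at most*
$$\Gamma\,T^{1/c}\min\{zr^2,\;Tnr\},$$
*and its memory is $O(z)+\Gamma nr$. The output is represented as $L_t=X_tY_t^\top$, where each factor has at most $5rm$ columns and the Gram matrix of $[X_t,Y_t]$ is stored. Any row of either factor is available in time $\Gamma r^2$. An SVD of $L_t$, with singular vectors expressed as combinations of the columns of the factors, takes time $\Gamma r^3$.*

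Each node takes at most $m$ samples, and each sample reads only the updates made during the parent. Every update is therefore read by at most $cd$ nodes per scale. Appendix B gives the implementation and the proof.

## 4 Error Analysis

**Theorem 1** (Error Bound of TRAILS). *Against any adaptive adversary, with probability at least $1-\delta$, all $t\le T$ satisfy*
$$\|M_t-L_t\|_2\;\le\;\eta_t\;\le\;\max\{2\cdot3^c\,\sigma_{r+1}(M_t),\ \xi\}.$$

*Proof sketch.* Given (4), a rejection at scale $\theta$ proves that $\sigma_{2r+1}(M_t)>\theta$. A passing sample is small in the directions emphasized by $e^{Q_v}$, so it increases $\operatorname{tr}e^{Q_v}$ only slightly. After $m$ samples, the average in (10) has norm at most $2u$, which carries (4) from parent to child. Adaptivity causes no harm because a witness produces only rejections until the moment it is discarded. The full proof is in Appendix C. ∎

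The bound refers to the *current* matrix, however large the optimal error was earlier. One final truncation gives rank $k$.

**Corollary 1** (Rank-$k$ Approximation). *Let $\hat M_t=[L_t]_k$, and cap the choices of $r$ below at $n$. On the event of Theorem 1, the following hold for all $t$.*

1. *If $r=2k$, then in every unitarily invariant norm,*
$$\|M_t-\hat M_t\|_{\rm ui}\le(1+8\cdot3^c)\,\|M_t-[M_t]_k\|_{\rm ui}+4k\xi.$$
2. *If $1\le p<\infty$ and $r=k+\lceil k(8\cdot3^c/\epsilon)^p\rceil$, then*
$$\|M_t-\hat M_t\|_{S_p}\le(1+\epsilon)\,\|M_t-[M_t]_k\|_{S_p}+4k\xi.$$
3. *For any $r$, we have $\|M_t-\hat M_t\|_2\le\sigma_{k+1}(M_t)+2\eta_t$. Moreover, for $i\le r+1$,*
$$\sigma_i(M_t)\le\sigma_i(L_t)+\eta_t\le(1+4\cdot3^c)\,\sigma_i(M_t)+2\xi.$$

Suppose that $T$, $1/\delta$ and $1/\xi$ are polynomial in $n$, and let $\bar z=z/T$ be the average update size. In part 1, choose a constant $c=O(1/\gamma)$ with $T^{1/c}\le n^{\gamma/2}$. The approximation factor is then $2^{O(1/\gamma)}$. The amortized time, including the SVD of $\hat M_t$ at every step, is
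$$O\big(n^{\gamma}\,(\min\{\bar zk^2,\,nk\}+k^3)\big). \tag{11}$$
In part 2, fix $p$ and $\epsilon$ and choose $c=\lceil\sqrt{\log n}\rceil$. Then $r\le kn^{o(1)}$, and (11) holds with $n^{o(1)}$ in place of $n^\gamma$.

**Remark 1** (Polynomial decay). Suppose that $\sigma_j(M_t)\le Aj^{-\beta}$ for some $\beta>0$. With $r=\lceil k(4\cdot3^c/\epsilon)^{1/\beta}\rceil$, part 3 gives spectral error at most $\sigma_{k+1}(M_t)+\epsilon Ak^{-\beta}+2\xi$. The truncation bound of Wen et al. [2024] assumes $\beta>1$ and is multiplied by the number of updates. The usual spectral bounds for linear sketches contain $\tau_r(M_t)/\sqrt r$, which this decay bounds independently of $n$ only when $\beta>1/2$.

**Remark 2** (Limitations). For general spectra, our spectral factor is a constant rather than $1+\epsilon$. Unlike TISVD, TRAILS stores the update vectors. Its time bound is amortized and has large hidden factors, and we do not analyze finite precision.

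## 5 Application to Kernel Feature Mapping

Each change of the kernel sketch in FORKS is a sum of three rank-one matrices, so Theorem 1 applies to that sketch directly. We can also work with the kernel matrix of the buffer itself.

Let $\kappa$ be a positive semidefinite kernel with $\kappa(x,x)\le1$. A learner holds a buffer of $B$ slots and may overwrite one slot per round, by a rule that can depend on its earlier feature mappings. Let $K_t$ be the kernel matrix of the buffer, with zero rows and columns for empty slots.

**Theorem 2** (Feature Mapping). *Let $k\le r\le B\le T$. One can maintain mappings $\phi_t$ into $\mathbb R^k$ such that, with probability at least $1-\delta$, their Gram matrices $\tilde K_t$ on the buffer satisfy*
$$0\preceq K_t-\tilde K_t\preceq\big(\sigma_{k+1}(K_t)+4\cdot3^c\sigma_{r+1}(K_t)+\xi\big)I$$
*in all $T$ rounds. A replacement together with an evaluation of $\phi_t$ costs $O(B)$ kernel evaluations and $\Gamma(B^{1+1/c}r+r^3)$ amortized time. The memory is $O(B^2)+\Gamma Br$.*

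No $k$-dimensional mapping has spectral error below $\sigma_{k+1}(K_t)$. Taking $r=k$ and constant $c$ therefore gives a constant-factor optimal mapping after every replacement, up to $\xi$. The proof is in Appendix D.

## 6 Conclusion

A truncated SVD can be maintained under arbitrary, adaptively chosen rank-one updates in almost input-sparsity time, with an error that follows the current optimum. The method averages a few matrices that pass a cheap test, instead of searching for one matrix that is close to low rank. It remains open whether the spectral factor $2^{O(1/\gamma)}$ can be made polynomial in $1/\gamma$, and whether the factor $1+\epsilon$ is achievable at similar cost.

## A Related Work

**Incremental SVD.** The update of Brand [2006] is exact when the whole matrix has low rank. For other matrices, a common remedy is to recompute when a monitored error becomes large [Zhang et al., 2018; Staykov, 2026]. Woodruff and Zhou [2026] study how much a low-rank solution must change between updates. Their Theorem 2.4 also attaches Brand's update time to the maintenance of an optimal rank-$k$ approximation. The example in Section 2.1 shows that Brand's update does not provide this when the rank exceeds $k$. Hierarchical merging of SVDs [Iwen and Ong, 2016] and Frequent Directions [Ghashami et al., 2016] handle appended rows or columns, where the optimal error never decreases.

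**Linear Sketching.** Linear sketches support updates of both signs and give relative Frobenius error [Clarkson and Woodruff, 2009]. Their guarantees assume a non-adaptive stream, and adaptive attacks on linear sketches are known [Hardt and Woodruff, 2013].

**Dynamic Linear Algebra.** Algebraic methods maintain inverses, ranks and related quantities [Sankowski, 2004; van den Brand et al., 2019; van den Brand et al., 2026]. The closest work to ours is that of Adil and Saranurak [2024], from which we also take the eigenvalue bound quoted for the dynamic inverse in Table 1. They keep a random witness until it stops certifying a large eigenvalue, and they bound the number of recomputations using monotonicity. We use witnesses in the same way. Without monotonicity, our bound on recomputations comes from reference averaging.

**Sources of the Techniques.** Hierarchies of time intervals go back to Bentley and Saxe [1980]. Our potential is that of matrix multiplicative weights [Tsuda et al., 2005], with the exponential sketched as in Arora and Kale [2007]. Bhattacharya et al. [2023] use multiplicative weights for partially dynamic linear programs. The second subspace in (7) is the randomized power method [Halko et al., 2011]. Discarding randomness once it affects the output is the idea behind sketch switching [Ben-Eliezer et al., 2020]. Lemma 4 is in the spirit of the Frobenius bounds of Du et al. [2017]. Weyl's inequality, the Golden–Thompson inequality and Ky Fan's dominance theorem can be found in Bhatia [1997].

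## B Omitted Details for Section 3

We prove Proposition 1. Let $w=\max\{8rm,s\}$, so that $w\le\Gamma r$. Sparse rows are kept in search trees, whose logarithmic overhead is absorbed in $\Gamma$.

### B.1 Local Representation

A complete node $v$ has factors $L_v=X_vY_v^\top$. Put $Z_v=[X_v,Y_v]$, which has at most $w$ columns. The node stores $Z_v^\top Z_v$ and a representation
$$Z_v=S_v+Z_\pi C_v,$$
where $\pi$ is its parent, $S_v$ is given by its nonzero rows, and $C_v$ is at most $w\times w$. The root has $Z=0$. By recursion over the ancestors, one row of $Z_v$ costs $O(cw^2)$.

Now fix an incomplete node $v$ with parent $\pi$. Update $i$ is *inside* $\pi$ if $\min\pi<i\le\max\pi$. Let $z_\pi$ be the total size of these updates, and let $J$ be the set of coordinates they have touched so far. We cache the rows of $Z_\pi$ indexed by $J$ as this set grows.

A matrix with $O(w)$ columns is *local* if it is stored as $S+Z_\pi C$, where $S$ vanishes outside the rows in $J$. Define
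$$\Omega_v=z_\pi w+\min\{z_\pi,n\}\,w^2+w^3.$$
Caching costs $O(c\,\Omega_v)$ in total. Each of the following operations costs $O(\Omega_v)$.

**Inner products.** For local $A$ and $A'$, we compute $A^\top A'$ from the cached rows and $Z_\pi^\top Z_\pi$. The matrix $A^\top A$ yields the singular values of $A$. It also yields local orthonormal bases of the column space and of $\mathrm{Top}_{2r}(A)$.

**Products with $N_t$.** For the current or any earlier $t\in v$,
$$N_t=\sum_{i\le t,\ i\text{ inside }\pi}\omega_i\,a_ib_i^\top+X_\pi Y_\pi^\top.$$
Here $\omega_i$ is the fraction of the sample times of $\pi$ that are smaller than $i$, and $\omega_i=1$ if $\pi$ is the root. For local $A$, we compute its rows in $J$, apply the sparse sum, and add $X_\pi(Y_\pi^\top A)$. The result $N_tA$ is local. The product $N_t^\top A$ is handled in the same way.

**Gaussian sketches.** The rows and columns of all these $N_t$ lie in the subspace $\mathcal S$ spanned by $\{e_i:i\in J\}$ and the columns of $Z_\pi$. The polynomial $H$ has no constant term. Hence the products in (5) and (7) depend on the sketch only through the projection of its columns onto $\mathcal S$.

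Let $Z^\circ$ be $Z_\pi$ with the rows in $J$ set to zero. The projected sketch has the same distribution as the local matrix
$$G_1+Z^\circ\big((Z^{\circ\top}Z^\circ)^{\dagger}\big)^{1/2}G_2.$$
Here $G_1$ is supported on the rows in $J$, and these rows and $G_2$ have independent $\mathcal N(0,1/s)$ entries. Every sketch enters only one such product, so this substitution does not change the distribution of the run.

### B.2 Cost of the Algorithm

**Samples.** We store $P_j=U_jU_j^\top$ with $U_j$ local. Applying $Q_v$ takes $O(m)$ of the operations above. A witness therefore takes $O(m^2)$ operations, and (7) takes $O(q)$. On completion we set
$$X_v=\tfrac1m[U_1,\dots,U_m],\qquad Y_v=[N_{t_1}^\top U_1,\dots,N_{t_m}^\top U_m].$$
Both are local, which is the stored form required in B.1. All samples of $v$ together cost $\Gamma\Omega_v$.

At one scale, at most $cT/r$ non-root nodes are visited. Each update is inside at most $c$ nodes, and each of these has $d$ children. Thus the sum of $z_\pi$ over the visited nodes is at most $cdz$, and
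$$\sum_v\Omega_v\le\Gamma d\,\big(zr+\min\{zr^2,Tnr\}+Tr^2\big). \tag{12}$$
Since $T\le z\le2nT$ and $r\le n$, the bracket is $O(\min\{zr^2,Tnr\})$. Also $d\le3T^{1/c}$.

**Tests.** A node is dropped at the first update round that it does not contain. Each scale therefore keeps one path, with at most one live witness $W$. When $W$ is drawn, we compute $\|W\|_F$, $F=N_tW$ and $F^\top F$, and we cache the rows of $W$ and $F$ indexed by $J$. The cost of extending these caches as $J$ grows is covered by $\Gamma\Omega_v$.

A later update $ab^\top$ inside the node changes $F$ to $F+a(W^\top b)^\top$. We refresh $F$ and $F^\top F$ in time $O((\mathrm{nnz}(a)+\mathrm{nnz}(b))w+w^2)$. A test then costs $O(w^3)$, as does line 8 of Algorithm 1. Passing tests are charged to samples. There is at most one failing test and one execution of line 8 per scale and update round. These costs total $\Gamma(zr+Tr^2)$ per scale, which is within (12).

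**Output.** Between update rounds we append $a_t$ and $b_t$ to the factors of the returned leaf and extend their Gram matrix. The required rows of the leaf's factors are cached until the next update round. The total cost is $\Gamma(zr+\min\{zr^2,Tnr\})$.

To decompose $L_t=XY^\top$, compute the SVD $(X^\top X)^{1/2}(Y^\top Y)^{1/2}=U\Sigma V^\top$, keeping the nonzero singular values. The singular vectors of $L_t$ are $X((X^\top X)^\dagger)^{1/2}U$ and $Y((Y^\top Y)^\dagger)^{1/2}V$. Their coefficient matrices cost $O(w^3)$.

Summing over the $\ell$ scales gives the time bound. Apart from the updates, we store at most $\ell c$ nodes, each of size $\Gamma nr$. ∎

## C Omitted Proofs for Section 4

### C.1 Accuracy of the Sketches under Adaptivity

**Lemma 1.** *With probability at least $1-\delta$, the following hold throughout the run.*

*(a) Whenever a witness $W=HG$ is tested against a matrix $N$, the sketch $G$ preserves both $H$ and $NH$.*

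*(b) Every sketch $G'$ used in (7) preserves $(NN^\top)^q$.*

*Proof.* Fix the adversary's coins. Consider triples consisting of a scale, a non-root node containing an update round, and a sample count in $\{0,\dots,m-1\}$. There are at most $\ell cTm$ triples. Draw independent sketches $G$ and $G'$ for each triple in advance.

The sketch $G'$ is not read before its matrix $N$ is determined. By Fact 1, (b) fails for a given triple with probability at most $\delta'$.

For (a), fix a triple and condition on all sketches except its $G$. Define a *shadow run*, against the same adversary, in which every test of this witness is declared to fail. The sketch $G$ affects the rest of the algorithm only through the outcomes of these tests, and through (7) after a pass. The shadow run is therefore independent of $G$.

If the shadow run creates the witness, it determines a fixed matrix $H$ and a fixed list of at most $T$ tested matrices $N$. With probability at least $1-(T+1)\delta'$, the sketch $G$ preserves $H$ and every $NH$ from this list.

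The real run agrees with the shadow run until the first test of this witness passes. In particular, the two runs present the same matrix to that test. The witness is never tested afterwards, so every matrix tested against it in the real run is on the list. A union bound gives total failure probability at most $\ell cTm(T+2)\delta'=\delta$. ∎

The rest of the proof is deterministic and assumes this event.

### C.2 A Single Sample

**Lemma 2.** *Suppose that $N$ passes test (6) with witness $W=HG$, and that $\sigma_{2r+1}(N)\le\Theta/2$. Let $P$ be given by (7). Then $D=(I-P)N$ satisfies*
$$\|D\|_2\le\Theta\qquad\text{and}\qquad\|DH\|_F^2\le1.5\,u^2\|H\|_F^2.$$

*Proof.* Let $P'$ and $P''$ project onto the first and second subspaces in (7). The range of $P$ contains both. By (1) and (6),
$$0.8\,\|DH\|_F^2\le0.8\,\|(I-P')NH\|_F^2\le\tau_{2r}(NW)^2\le u^2\|HG\|_F^2\le1.2\,u^2\|H\|_F^2.$$
This is the second claim.

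For the first, let $A=(NN^\top)^q$ and let $P^*$ project onto $\mathrm{Top}_{2r}(A)$. Since $P''$ is optimal for $AG'$,
$$0.8\,\|(I-P'')A\|_F^2\le\|(I-P'')AG'\|_F^2\le\|(I-P^*)AG'\|_F^2\le1.2\,n\,\sigma_{2r+1}(N)^{4q}.$$
For a unit vector $x$ with $P''x=0$, Jensen's inequality gives
$$\|N^\top x\|^{4q}=(x^\top NN^\top x)^{2q}\le x^\top A^2x\le\|(I-P'')A\|_F^2\le1.5\,n\,\sigma_{2r+1}(N)^{4q}.$$
As $1.5n\le2^{4q}$, we obtain $\|D\|_2\le\|(I-P'')N\|_2\le2\sigma_{2r+1}(N)\le\Theta$. ∎

### C.3 Averaging the Samples

**Lemma 3.** *Let $u\ge\theta$. For matrices $D_1,\dots,D_m$, put $Q_j=\Theta^{-2}\sum_{i\le j}D_i^\top D_i$. Suppose that for every $j$,*
$$\|D_j\|_2\le\Theta\qquad\text{and}\qquad\|D_jH(Q_{j-1})\|_F^2\le1.5\,u^2\|H(Q_{j-1})\|_F^2.$$
*Then $\big\|\frac1m\sum_jD_j\big\|_2\le2u$.*

*Proof.* For $x\in[0,m]$, the number $e^{-x/2}(1+H(x))$ is the probability that a Poisson variable of mean $x/2$ is at most $10m$. By Markov's inequality it lies in $[0.95,1]$. Using $(1+H)^2\le1.1H^2+11$, we get
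$$H(x)^2\le e^x\le1.22\,H(x)^2+13. \tag{13}$$

Let $E_j=\Theta^{-2}D_j^\top D_j$, $\nu=u^2/\Theta^2$ and $\Phi_j=\operatorname{tr}e^{Q_j}$. We have $0\preceq E_j\preceq I$, so the spectrum of each $Q_j$ lies in $[0,m]$. By (13) and the hypothesis,
$$\operatorname{tr}(e^{Q_{j-1}}E_j)\le1.22\,\Theta^{-2}\|D_jH(Q_{j-1})\|_F^2+13n\le1.83\,\nu\,\Phi_{j-1}+13n.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{Q+E}\le\operatorname{tr}(e^Qe^E)$ for symmetric $Q$ and $E$. Together with $e^{E_j}\preceq I+(e-1)E_j$, it gives
$$\Phi_j\le\Phi_{j-1}+(e-1)\operatorname{tr}(e^{Q_{j-1}}E_j)\le(1+3.2\,\nu)\,\Phi_{j-1}+23n.$$
Since $\Phi_0=n$, it follows that $\Phi_m\le24nm\,e^{3.2\nu m}$. Hence $\|Q_m\|_2\le3.2\,\nu m+\ln(24nm)$.

For any unit vector $x$, convexity and (2) now yield
$$\Big\|\frac1m\sum_jD_jx\Big\|^2\le\frac{\Theta^2}{m}\,x^\top Q_mx\le3.2\,u^2+\frac{100\cdot9^c\,\theta^2\ln(24nm)}{m}\le3.2\,u^2+0.8\,\theta^2\le4u^2.\qquad∎$$

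### C.4 Proof of Theorem 1

We prove two invariants by induction over the steps of the run.

- **(I1)** Every complete node satisfies (4).
- **(I2)** Whenever QUERY$(\theta,t)$ is called, $\sigma_{2r+1}(M_t)\le4\cdot3^c\theta$.

*Invariant (I2).* For $\theta=1/2$, it follows from $\|M_t\|_2\le1$. For a smaller scale, QUERY$(2\theta,t)$ has just returned a matrix $L$. Line 8 of Algorithm 1 gives $\sigma_{2r+1}(L)\le2\cdot3^c\theta$, and (I1) at the leaf gives $\|M_t-L\|_2\le2\cdot3^c\theta$. Weyl's inequality proves (I2).

*Invariant (I1).* It holds at the root. Suppose that a node $v$ at depth $h$ becomes complete. Its parent satisfies $\|R_\pi\|_2\le u-\theta$, where $u=3^{h-1}\theta$. Each sample of $v$ was taken during a call satisfying (I2), so
$$\sigma_{2r+1}(N_{t_j})\le4\cdot3^c\theta+u\le\Theta/2.$$
By Lemma 2, the matrices $D_j=(I-P_j)N_{t_j}$ satisfy the hypotheses of Lemma 3. Equation (10) then gives
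$$\|R_v\|_2\le(u-\theta)+2u=(3^h-1)\theta.$$

*Rejections are correct.* Suppose that $\sigma_{2r+1}(M_t)\le\theta$. At each incomplete node visited by QUERY$(\theta,t)$, invariant (I1) gives $\sigma_{2r+1}(N_t)\le u$. For every matrix $W$,
$$\tau_{2r}(N_tW)\le\|(N_t-[N_t]_{2r})W\|_F\le u\,\|W\|_F,$$
so all tests pass. At the leaf, $\sigma_{2r+1}(L_v)\le\theta+(3^c-1)\theta$, so line 8 does not reject either. Thus a rejection at scale $\theta$ implies $\sigma_{2r+1}(M_t)>\theta$.

*Update rounds.* Let $t'$ be an update round. Let $\theta$ be its last accepted scale, with $\theta=1$ if there is none. Then $\eta_{t'}=3^c\theta$, and $\|M_{t'}-L_{t'}\|_2\le\eta_{t'}$ by (I1) or by $\|M_{t'}\|_2\le1$. If $\theta=2^{-\ell}$, then $\eta_{t'}\le\xi$. Otherwise the scale $\theta/2$ rejected, and $\eta_{t'}<2\cdot3^c\sigma_{2r+1}(M_{t'})$.

*All times.* For $t'\le t<t'+r$, we have $M_t-L_t=M_{t'}-L_{t'}$ and $\eta_t=\eta_{t'}$. The difference $M_t-M_{t'}$ has rank less than $r$, so $\sigma_{2r+1}(M_{t'})\le\sigma_{r+1}(M_t)$. This proves the theorem for $t\ge r$. For $t<r$, we have $L_t=M_t$ and $\eta_t=\xi$. ∎

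### C.5 Proof of Corollary 1

Let $I_k=\sum_{i\le k}e_ie_i^\top$.

**Lemma 4.** *If $\|M-L\|_2\le\eta$, then*
$$\|M-[L]_k\|_{\rm ui}\le\|M-[M]_k\|_{\rm ui}+4\eta\,\|I_k\|_{\rm ui}.$$

*Proof.* Write $\|A\|_{(j)}=\sum_{i\le j}\sigma_i(A)$. Ky Fan's dominance theorem says that an inequality between two matrices in all these norms implies the same inequality in every unitarily invariant norm. Combined with the triangle inequality, it reduces the lemma to
$$\|M-[L]_k\|_{(j)}\le\sum_{i\le j}\sigma_{k+i}(M)+4\eta\min\{j,k\}\qquad\text{for all }j. \tag{14}$$
For $j\le k$, this follows from
$$\sigma_i(M-[L]_k)\le\sigma_{k+i}(L)+\eta\le\sigma_{k+i}(M)+2\eta. \tag{15}$$

For $j>k$, let $P$ and $P'$ project onto the top $k$ left and right singular vectors of $L$. Put $E=M-L$ and $M'=(I-P)M(I-P')$. Then
$$M-[L]_k=M'+PE+(I-P)EP'.$$
The last two terms have rank at most $k$ and spectral norm at most $\eta$. Together they contribute at most $2k\eta$ to (14).

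The matrix $PMP'+M'$ is the average of $M$ and $(2P-I)M(2P'-I)$, which have the same singular values. Its two summands have orthogonal row spaces and orthogonal column spaces. Therefore
$$\|PMP'\|_{(k)}+\|M'\|_{(j)}\le\|M\|_{(k+j)}.$$
For $i\le k$, we have $\sigma_i(PMP')\ge\sigma_i(L)-\eta\ge\sigma_i(M)-2\eta$. Thus $\|M'\|_{(j)}\le\sum_{i\le j}\sigma_{k+i}(M)+2k\eta$, and (14) follows. ∎

Apply Lemma 4 with $\eta_t\le2\cdot3^c\sigma_{r+1}(M_t)+\xi$, and note that $\|I_k\|_{\rm ui}\le k$. Parts 1 and 2 of the corollary follow, respectively, from
$$\sigma_{2k+1}(M)\,\|I_k\|_{\rm ui}\le\|M-[M]_k\|_{\rm ui},\qquad\sigma_{r+1}(M)\,\|I_k\|_{S_p}\le\Big(\frac{k}{r-k}\Big)^{1/p}\|M-[M]_k\|_{S_p}.$$
If $r$ was capped at $n$, then $\sigma_{r+1}(M_t)=0$ and both parts are immediate. Part 3 follows from (15) with $i=1$ and from $|\sigma_i(L_t)-\sigma_i(M_t)|\le\eta_t$. ∎

## D Omitted Proofs for Section 5

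We prove Theorem 2.

**Maintaining the approximation.** Store $K_t$ explicitly. Overwriting slot $i$ adds $e_ig^\top+ge_i^\top$, where $g$ is the change in column $i$ with its $i$-th entry halved. After every $B$ replacements, restart TRAILS with fresh randomness and insert the current matrix row by row.

Each run has at most $3B$ updates, and all intermediate matrices have norm at most $3B$. Scale them by $1/(3B)$, and use accuracy $\xi/(6B)$ and failure probability $\delta/T$. After undoing the scaling, Theorem 1 provides in every round a pair $(L,\eta)$ with $\eta>0$ and
$$\|K-L\|_2\le\eta\le2\cdot3^c\sigma_{r+1}(K)+\xi/2,$$
where $K=K_t$. The symmetric matrix $L^{\rm s}=(L+L^\top)/2$ is also within $\eta$ of $K$.

**The mapping.** Among the $k$ largest eigenvalues of $L^{\rm s}$, let the diagonal matrix $\Lambda$ contain those that are positive. Let $V$ contain their orthonormal eigenvectors. With $\psi(x)\in\mathbb R^B$ the vector of kernel values between $x$ and the buffer, define
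$$\phi_t(x)=(\Lambda+\eta I)^{-1/2}V^\top\psi(x),$$
padded with zeros to length $k$. Then $\tilde K=KV(\Lambda+\eta I)^{-1}V^\top K$. For any vector $y$,
$$y^\top\tilde Ky=\max_{\alpha}\big\{2\alpha^\top V^\top Ky-\alpha^\top(\Lambda+\eta I)\alpha\big\}. \tag{16}$$
Since $V^\top L^{\rm s}V=\Lambda$, we also have
$$V^\top KV\preceq\Lambda+\eta I\preceq V^\top KV+2\eta I. \tag{17}$$

**Error.** By the left inequality in (17), the expression maximized in (16) is at most $y^\top Ky-(y-V\alpha)^\top K(y-V\alpha)$. Hence $\tilde K\preceq K$.

For the other direction, write $y=y_1+y_2$ with $y_1=VV^\top y$. Taking $\alpha=V^\top y$ in (16) and using the right inequality in (17) gives
$$y^\top(K-\tilde K)y\le y_2^\top Ky_2+2\eta\|y_1\|^2.$$
On the orthogonal complement of $V$, each eigenvalue of $L^{\rm s}$ is nonpositive or is at most its $(k+1)$-th largest eigenvalue. In both cases it is at most $\sigma_{k+1}(K)+\eta$. Therefore $y_2^\top Ky_2\le(\sigma_{k+1}(K)+2\eta)\|y_2\|^2$, and
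$$K-\tilde K\preceq(\sigma_{k+1}(K)+2\eta)I.$$

**Cost.** By Proposition 1, a run costs $\Gamma B^{2+1/c}r$, and it serves $B$ replacements. The Gram matrix of $Z=[X_t,Y_t]$ gives $\Lambda$ and a representation $V=ZC$ in time $\Gamma r^3$. We compute all $B$ rows of the returned leaf's factors once per update round, at amortized cost $\Gamma Br$. Evaluating $C^\top Z^\top\psi(x)$ then takes time $\Gamma Br$. The stored kernel matrix and updates occupy $O(B^2)$ memory, and the remaining data occupy $\Gamma Br$. ∎
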